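# Wrong information cascades near the lattice limit and the closing of the gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the sequential voting model of Hisakado, Nakayama and Mori on growing networks with hub parameter $\omega$. We ask how fast wrong cascades disappear as $\omega$ decreases to the lattice value $-1$. Each voter refers to an odd number $r\ge3$ of distinct earlier voters, negative popularity is cut off at zero, and independents are correct with probability $1/2<q<1$. Set $\varepsilon=1+\omega$. We prove that, for small $\varepsilon$, the gap of the discontinuous transition lies between $\exp(-C\varepsilon^{-3/8})$ and $\exp(-c\varepsilon^{-3/8})$. The exponent $3/8$ does not depend on $r$ or $q$. In contrast, for a fixed fraction of herders $p_c<p<1$, the probability of a wrong cascade is $\varepsilon^{\kappa+o(1)}$, where $\kappa>0$ is given explicitly by two barrier heights. Near $p_c$, one scaling function describes the crossover between these laws, up to constant factors in the logarithm of the probability. The cutoff affects both exponents, because it makes the total popularity grow at a rate of order $\sqrt\varepsilon$ rather than $\varepsilon$.

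## I. Introduction

People who decide one after another often copy their predecessors. A population can then settle on the wrong alternative, although its independent information favors the correct one. This is a wrong information cascade [1]. Its probability depends on the network through which earlier decisions are observed.

Hisakado, Nakayama and Mori [2] studied this dependence on a family of networks introduced in [3]. One parameter $\omega\ge-1$ controls the size of the hubs, and $\omega=-1$ corresponds to a lattice. A fraction $p$ of the voters follow the majority of the voters they refer to. When the other voters are better than a fair coin, the expected correct ratio drops discontinuously at a point $p_c$. According to [2], $p_c$ is the same for all $\omega>-1$, whereas the size of the drop, called the gap, depends on $\omega$. The simulations there show a small gap, and the best performance, just above $\omega=-1$. The gap itself is not calculated.

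The purpose of this paper is to determine whether the gap closes as $\omega\downarrow-1$, and how fast. The self-consistent equation cannot decide this, because it does not contain $\omega$. We treat odd $r\ge3$ in the asymmetric case, starting from $r$ seed voters with arbitrary votes. We show that the gap closes as a stretched exponential with exponent $3/8$. For fixed $p_c<p<1$, wrong cascades disappear only as a power of $1+\omega$, and we find the power. The crossover occurs when $p-p_c$ is of order $(1+\omega)^{1/4}$.

The possible limits of related processes are well understood. They were identified for nonlinear urns in [4], at a double root in [5], on preferential attachment graphs in [6,7], and for majority rules on uniform recursive graphs in [8]. Our question concerns the probabilities of these limits, in a range of $\omega$ that those works do not cover. Ke and Meng [9] estimate escape rates at a frozen size in a different growing group model, and leave the first-passage problem during growth open.

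We use three known ideas. The first is the calculation of barrier heights by exponential super- and submartingales, as in the work of Pemantle and Skyrms on discounted urns [10]. The second comes from slow cooling and simulated annealing, where a ratio of barrier heights gives a power law [11,12]. The third is the finite-size scaling of the escape time at a spinodal point [13]. In the present model the cooling schedule is random and is generated by the network. Old votes also return to the dynamics, so that the correct ratio is not a Markov process. At $p_c$ this memory has to be controlled for all time.

The paper is arranged as follows. Section II describes the network near $\omega=-1$, and Section III defines the voting model. Section IV combines them and states the two theorems. Section V contains the conclusions. The longer proofs are in Appendices A–E.

## II. Network

In this section, we define the network and estimate its total popularity. Fix an odd integer $r\ge3$, and set
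$$\omega=-1+\varepsilon,\qquad 0<\varepsilon<\frac1{r+1},\qquad h=\sqrt\varepsilon .$$
A voter $i$ who has been selected $k_i$ times has popularity
$$l_i=\max(r+\omega k_i,\,0). \tag{1}$$

At time $0$ there are $r$ seed voters with $k_i=0$. At time $t\ge1$, voter $t$ joins and selects $r$ distinct earlier voters. They are drawn successively, each with probability proportional to popularity among those not yet drawn. The cutoff in Eq. (1) and the distinctness are as in [2]. Our seed replaces the complete graph used there, and ensures that $r$ distinct voters are always available.

We call a voter *active* if $k_i<r$, *dormant* if $k_i=r$, and *removed* if $k_i=r+1$. A dormant voter has popularity $r\varepsilon$, and a removed voter has popularity $0$.

Let $L_t=\sum_i l_i$ and $N_t=\sum_i(r-k_i)_+$ after step $t$. Let $A_t$ be the number of dormant voters selected by voter $t$. A selection costs an active voter $1-\varepsilon$ of popularity, but costs a dormant voter only $r\varepsilon$. Hence
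$$N_{t+1}=N_t+A_{t+1},\qquad L_{t+1}=L_t+r\varepsilon+\chi A_{t+1},\qquad \chi=1-(r+1)\varepsilon. \tag{2}$$
In particular, $r^2\le N_t\le L_t$ and $0<L_{t+1}-L_t\le r$.

There are between $r$ and $N_t$ active voters, and $N_t-r^2$ removed voters. The number $D_t$ of dormant voters therefore satisfies
$$t-2L_t\le D_t\le t. \tag{3}$$
Their share of the popularity is $d_t=r\varepsilon D_t/L_t\le\varepsilon t$.

We write $P_t$ and $E_t$ for conditioning on the history up to time $t$. At every draw, the remaining popularity is at least $L_t-r(r-1)\ge L_t/r$. Thus
$$d_t\le P_t(A_{t+1}\ge1)\le r^2d_t. \tag{4}$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\varepsilon$ or $t$.

**Lemma 1.** There are constants $c_0,C_0>0$, depending only on $r$, such that the following holds for small $\varepsilon$. For an integer $T\ge1/h$, let
$$\nu_T=\inf\{t\ge T:\ L_t\notin[c_0ht,\ C_0ht]\}.$$
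Then $P(\nu_T<\infty)\le Ce^{-chT}$. For $T\le t<\nu_T$, we have $D_t\ge t/2$ and $d_t\le Ch$.

The proof is in Appendix A. The calculations in [2] use $L_t\simeq r\varepsilon t$, and it is noted in [3] that the rate equation is approximate when the cutoff acts. Lemma 1 shows that near the lattice the cutoff supplies almost all of the growth.

## III. Voting Model

In this section, we define the votes and the probabilities to be estimated. Fix $1/2<q<1$ and $0<p<1$. We set $\sigma_i=1$ if voter $i$ votes for the correct candidate, and $\sigma_i=0$ otherwise. The seed votes are arbitrary.

A new voter is a herder with probability $p$, and then follows the majority of the referred voters. Otherwise the voter is an independent, and is correct with probability $q$. If $j$ of the referred voters are correct, the new vote is therefore correct with probability
$$\Pi_j=(1-p)q+p\,\mathbf 1\{j>r/2\}. \tag{5}$$
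The correct ratio is $Z(t)=t^{-1}\sum_{i=1}^t\sigma_i$.

Let $\pi(z)=P(\mathrm{Bin}(r,z)>r/2)$, and set
$$f(z)=(1-p)q+p\,\pi(z),\qquad F(z)=f(z)-z. \tag{6}$$
The self-consistent equation of [2] is $F(z)=0$. Since $\pi'(z)\propto[z(1-z)]^{(r-1)/2}$, we have $F''>0$ on $(0,1/2)$ and $F''<0$ on $(1/2,1)$. The values $F(0)$, $F(1/2)$ and $F(q)=p(\pi(q)-q)$ are positive, and $F(1)<0$. Hence $F$ has exactly one zero $z_+$ in $[1/2,1]$. This zero is simple, and $z_+>q$.

On $[0,1/2]$ we have $\partial_pF\le1/2-q<0$. The minimum of $F$ on this interval is positive at $p=0$ and negative at $p=1$, so it vanishes at a unique $p_c\in(0,1)$. At $p_c$ there is a double zero $z_c\in(0,1/2)$. For $p>p_c$ it splits into two zeros $z_-<z_c<z_0<1/2$. At $p=p_c$ we set $z_0=z_c$.

Write $\delta=p-p_c$. For $0\le\delta\le(1-p_c)/2$, these facts give
$$\begin{aligned}
F(z)&\ge c(z-z_c)^2-\delta &&\text{on }[0,q],\\
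F(z)&\le C(z-z_c)^2-c\delta &&\text{on }[0,1/2],\\
F(z)&\ge c &&\text{on }[1/2,q],
\end{aligned} \tag{7}$$
with constants depending only on $r$ and $q$.

For $p\ge p_c$, we define the probability of a wrong cascade and the probability of failing to reach the good equilibrium:
$$P_{\rm w}=P\Big(\limsup_{t\to\infty}Z(t)\le z_0\Big),\qquad P_{\rm f}=P\big(Z(t)\not\to z_+\big). \tag{8}$$
Clearly $P_{\rm w}\le P_{\rm f}$. We bound $P_{\rm w}$ from below and $P_{\rm f}$ from above, so we do not need to assume that $Z(t)$ converges.

## IV. Voting Model near the Lattice

### A. Evolution of the popularity ratio

Let $z_t=\sum_il_i\sigma_i/L_t$ be the share of the popularity held by correct voters. Let $y_t$ be the fraction of correct voters among the dormant ones, with $y_t=0$ if there are none. We set
$$Y_{t+1}=L_t(z_{t+1}-z_t),\qquad m_t=E_t\sigma_{t+1},$$
and
$$H(z,\theta)=\sum_{j=0}^r\binom rj z^j(1-z)^{r-j}e^{-\theta j}\big[1+(e^{r\theta}-1)\Pi_j\big]. \tag{9}$$
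Thus $H(z,\theta)=Ee^{\theta(r\sigma-J)}$, where $J\sim\mathrm{Bin}(r,z)$ and $\sigma$ follows Eq. (5).

In one proof we change the voting rule while keeping the network rule. We therefore indicate which statements hold for every voting rule.

**Lemma 2.** For every voting rule, $|Y_{t+1}|\le2r$ and
$$E_tY_{t+1}=r(m_t-z_t)+r\chi d_t(y_t-z_t)+O(1/L_t). \tag{10}$$
For the rule (5), uniformly for bounded $\theta$ and for $p$ bounded away from $1$,
$$\begin{gathered}
m_t=f(z_t)+O(1/L_t),\qquad E_tY_{t+1}^2\ge c,\\
E_te^{\theta Y_{t+1}}=H(z_t,\theta)+O(\varepsilon+d_t+1/L_t).
\end{gathered} \tag{11}$$

*Proof.* Suppose that voter $t+1$ selects $J$ correct voters, of whom $B$ are dormant. The popularity of the correct voters changes by $r\sigma_{t+1}-(1-\varepsilon)J+\chi B$, which lies in $[-r,r]$. With Eq. (2), this gives $|Y_{t+1}|\le2r$ and
$$Y_{t+1}=\frac{L_t}{L_{t+1}}\Big[r\sigma_{t+1}-(1-\varepsilon)J-r\varepsilon z_t+\chi(B-z_tA_{t+1})\Big].$$

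The selection can be generated by drawing independently and discarding repeats. A repeat occurs among the first $r$ draws with probability at most $r^3/L_t$. For independent draws, $J\sim\mathrm{Bin}(r,z_t)$, and the means of $A_{t+1}$ and $B$ are $rd_t$ and $rd_ty_t$. Together with Eq. (4), this proves the three expansions.

Given the selected voters, $\sigma_{t+1}$ has variance at least $c$, and its coefficient $rL_t/L_{t+1}$ is at least $1$. This proves the bound on $E_tY_{t+1}^2$. ∎

The second term of Eq. (10) is the memory carried by the dormant voters. The next lemma controls it. Set $\zeta_i=\sigma_i-m_{i-1}$ for $i\ge1$, and $\zeta_i=0$ for the seed. Let $U_t$ be the sum of $\zeta_i$ over the voters who are dormant at time $t$.

**Lemma 3.** For every voting rule and all $t\ge1$ and $b>0$,
$$P(|U_t|>b)\le Ce^{-cb^2/t}.$$

**Lemma 4.** Let $\varepsilon$ be small enough for Lemma 1, and use the rule (5). The following hold almost surely.

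1. We have $\limsup Z(t)\le z_+$. If $p<p_c$, then $Z(t)\to z_+$.
2. If $p\ge p_c$ and $\liminf z_t>z_0$, then $Z(t)\to z_+$.
3. If $p\ge p_c$ and $\limsup z_t\le z_0$, then $\limsup Z(t)\le z_0$.

Both lemmas are proved in Appendix B.

### B. The gap and the crossover

We define the scaling variable $x$, the scaling function $g$, and the scale $n_*$ by
$$x=(p-p_c)^{3/2}\,\varepsilon^{-3/8},\qquad g(x)=\frac{\log(1+x)}{x},\qquad n_*=\varepsilon^{-3/8}g(x), \tag{12}$$
with $g(0)=1$.

**Theorem 1.** Let $r\ge3$ be odd and $1/2<q<1$. There are $\delta_0,\varepsilon_0,c,C>0$, depending only on $r$ and $q$, such that
$$e^{-Cn_*}\le P_{\rm w}\le P_{\rm f}\le e^{-cn_*} \tag{13}$$
for all $p_c\le p\le p_c+\delta_0$, all $0<\varepsilon\le\varepsilon_0$, and all seed votes.

This gives the gap. By Lemma 4, the loss $z_+-EZ(t)$ tends to zero when $p<p_c$. For $p\ge p_c$, Lemma 4 and Fatou's lemma give
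$$(q-\tfrac12)P_{\rm w}\le\liminf_{t\to\infty}\big(z_+-EZ(t)\big)\le\limsup_{t\to\infty}\big(z_+-EZ(t)\big)\le P_{\rm f}.$$
Since $z_+$ is continuous in $p$, the gap is
$$\Gamma(\omega)=\lim_{p\downarrow p_c}\ \lim_{t\to\infty}\big(z_+-EZ(t)\big).$$
Each limit here may be read as either an upper or a lower limit.

**Corollary.** For $r,q$ as in Theorem 1 and $0<1+\omega\le\varepsilon_0$,
$$\exp\big(-C(1+\omega)^{-3/8}\big)\le\Gamma(\omega)\le\exp\big(-c(1+\omega)^{-3/8}\big). \tag{14}$$

The transition thus remains discontinuous near the lattice, but its gap is smaller than every power of $1+\omega$.

The proof of Theorem 1 is in Appendices C and D. The following heuristic explains the exponent. At $p_c$, when the total popularity is $L$, the ratio $z_t$ escapes from $z_c$ at a rate of order $L^{-4/3}$ per voter. Moving to $z_c$ when $L=n$ has probability about $e^{-cn}$. Since $L_t$ is of order $ht$, staying on the wrong side forever after has probability about
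$$\exp\Big(-c\sum_{t\ge n/h}(ht)^{-4/3}\Big)\approx\exp\big(-c'h^{-1}n^{-1/3}\big).$$
The two costs balance at $n=h^{-3/4}=\varepsilon^{-3/8}$.

### C. Two-peak phase, $p>p_c$

We now fix $p_c<p<1$ and define the barrier heights. For $0<z<1$, consider
$$\frac{H(z,\theta)-1}{\theta}=E\int_0^{r\sigma-J}e^{\theta v}\,dv. \tag{15}$$
This function is smooth, has a positive $\theta$-derivative, and equals $rF(z)$ at $\theta=0$. It tends to $\pm\infty$ as $\theta\to\pm\infty$, because $r\sigma-J$ takes both signs. Hence it has a unique zero $\theta(z)$, which is smooth in $z$ and has the sign of $-F(z)$. We set
$$S(z)=\int_{1/2}^z\theta(v)\,dv,\qquad \Delta_\pm=S(z_0)-S(z_\pm)>0. \tag{16}$$

The good equilibrium has the higher barrier. Indeed, Eq. (15) is strictly increasing in $q$, so $\theta(z)$ is strictly decreasing in $q$. At $q=1/2$, symmetry gives $\theta(1-z)=-\theta(z)$. For $q>1/2$ we therefore have $S(1-z_-)<S(z_-)$. The minimum of $S$ on $[z_0,1)$ is at $z_+$, and so $\Delta_+>\Delta_-$.

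**Theorem 2.** Let $r\ge3$ be odd, $1/2<q<1$ and $p_c<p<1$. For all seed votes, as $\omega\downarrow-1$,
$$P_{\rm w},\ P_{\rm f}=(1+\omega)^{\kappa+o(1)},\qquad \kappa=\frac12\Big(\frac{\Delta_+}{\Delta_-}-1\Big)>0. \tag{17}$$
Moreover, let $t_{\rm last}=\sup\{t:z_t\ge z_+\}$. Conditionally on a wrong cascade,
$$\frac{\log t_{\rm last}}{\log(1/\varepsilon)}\to\frac12\quad\text{in probability.}$$

The proof is in Appendix E. The last statement shows that a typical wrong cascade is not locked in by the first voters. The popularity ratio is still at the good equilibrium at a time $\varepsilon^{-1/2+o(1)}$.

Comparing Eqs. (13) and (17) also shows that $\kappa$ is of order $(p-p_c)^{-3/2}$ as $p\downarrow p_c$.

## V. Concluding Remarks

We studied wrong cascades as the network approaches the lattice, for odd $r\ge3$ and $1/2<q<1$. For every $0<p<1$, the long-run expected correct ratio tends to $z_+$ as $\omega\downarrow-1$. This is the largest solution of the self-consistent equation, which accounts for the good performance observed in [2]. Table I lists the rates.

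**Table I.** Wrong cascades for small $\varepsilon=1+\omega$, with $\delta=p-p_c$. The symbol $\asymp$ means equality up to constant factors.

| Range | Result |
|---|---|
| $p<p_c$ | $Z(t)\to z_+$ almost surely |
| $0\le\delta\le\varepsilon^{1/4}$ | $-\log P_{\rm w}\asymp\varepsilon^{-3/8}$ |
| $\varepsilon^{1/4}\le\delta\le\delta_0$ | $-\log P_{\rm w}\asymp\delta^{-3/2}\log(1+\delta^{3/2}\varepsilon^{-3/8})$ |
| fixed $p_c<p<1$ | $-\log P_{\rm w}\sim\kappa\log(1/\varepsilon)$ |

The mechanism is annealing. The total popularity acts as an inverse temperature, and the selection of dormant voters raises it at a rate of order $\sqrt{1+\omega}$. Slow growth gives the population time to leave the shallower equilibrium.

We have not determined the constants in Eq. (13), and $g$ describes the crossover only up to those constants. Monotonicity of the gap over the whole range of $\omega$, suggested in [2], is not addressed here.

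## Appendix A. Growth of the Total Popularity

In this Appendix, we prove Lemma 1. Let $t\ge1/h$.

If $t/2\le s<t$ and $L_s<ht/4$, then Eq. (3) gives $D_s\ge t/4$, and so $d_s\ge h$. On the event $L_t<ht/4$, this holds for all these $s$, and fewer than $ht/4$ of the steps select a dormant voter. By Eq. (4) and the Chernoff bound,
$$P(L_t<ht/4)\le P\big(\mathrm{Bin}(\lfloor t/2\rfloor,h)<ht/4\big)\le e^{-cht}.$$

If $s<t$ and $L_s\ge ht$, then Eq. (4) gives $P_s(A_{s+1}\ge1)\le r^3h$. Thus $L_t$ is stochastically at most
$$\max(r^2,\,ht+r)+r\varepsilon t+r\,\mathrm{Bin}(t,r^3h).$$
Consequently, $P(L_t>C'ht)\le e^{-cht}$ for a suitable $C'$.

We apply both bounds at the times $2^jT$, $j\ge0$. Since $L_t$ is increasing, the first claim follows with $c_0=1/8$ and $C_0=2C'$. The bounds on $D_t$ and $d_t$ follow from Eq. (3). ∎

## Appendix B. Memory and Limits

### A. Proof of Lemma 3

For $0\le k\le r$, let $R_k(t)$ be the sum of $\zeta_i$ over the voters with $k_i\le k$ at time $t$. Set $R_{-1}=0$.

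Given the past, all voters with $k_i=k$ have the same probability $\gamma_k(t)\in[0,1]$ of being selected. Therefore
$$R_k(t+1)=(1-\gamma_k(t))R_k(t)+\gamma_k(t)R_{k-1}(t)+M_k(t+1)-M_k(t),$$
where $M_k$ is a martingale starting at $0$ with increments bounded by $2r+1$.

It follows that $R_k(t+1)-M_k(t+1)$ is a convex combination of $R_k(t)-M_k(t)$ and $R_{k-1}(t)-M_k(t)$. Let a star denote the maximum absolute value up to time $t$. Induction on time gives
$$R_k^*\le R_{k-1}^*+2M_k^*.$$
Since $U_t=R_r(t)-R_{r-1}(t)$, we obtain $|U_t|\le4\sum_kM_k^*$. The maximal Azuma inequality completes the proof. ∎

### B. Proof of Lemma 4

Let $\underline z=\liminf z_t$ and $\overline z=\limsup z_t$. We have $m_t=f(z_t)+o(1)$, and $f$ is increasing. By the martingale strong law, all limit points of $Z(t)$ lie in $[f(\underline z),f(\overline z)]$. The same holds for $y_t$, because Lemmas 1 and 3 give $D_t\ge t/2$ and $|U_t|\le t^{2/3}$ for all large $t$.

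Since $r\varepsilon t\le L_t\le r^2+rt$, we have $\sum1/L_t=\infty$, and the martingale $\sum(Y_{t+1}-E_tY_{t+1})/L_t$ converges.

Suppose that $F(\underline z)>0$. Then $\liminf y_t>\underline z$. By Eq. (10), there is $\eta>0$ such that $E_tY_{t+1}\ge\eta$ whenever $t$ is large and $z_t\le\underline z+2\eta$. Hence $z_t>\underline z+2\eta$ infinitely often. The steps and the oscillations of the martingale tend to zero, so at late times $z_t$ cannot descend from that level to $\underline z+\eta$. This contradicts the definition of $\underline z$.

Thus $F(\underline z)\le0$, and in the same way $F(\overline z)\ge0$. The second inequality gives $\overline z\le z_+$. The first gives $\underline z\ge z_+$ if $p<p_c$ or if $\underline z>z_0$. All three claims now follow from the bounds on the limit points of $Z(t)$. ∎

## Appendix C. Staying below a Barrier

In this Appendix, we prove an estimate used for both bounds in Theorem 1. Set $n_t=ht$.

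**Lemma 5.** Let $K\ge1$, let $T\ge1$ be an integer, and let $\nu$ be a stopping time. For $t\ge T$, let $0<\rho_t\le1$ and $a_t\ge\rho_t^2/K$ be deterministic. Assume that $n_t\rho_t^2$ is nondecreasing and that $\mu_t:=n_t\rho_t^3\ge1$.

Let $X_t$ be adapted, and let $\tau=\inf\{t\ge T:X_t\ge0\}$. Suppose that $W_{t+1}=n_t(X_{t+1}-X_t)$ satisfies
$$|W_{t+1}|\le K,\qquad E_tW_{t+1}\le a_t\big(KX_t^2/\rho_t^2-1\big)\qquad(T\le t<\tau\wedge\nu). \tag{18}$$
Then, on the event $X_T\le-\rho_T$,
$$P_T(\tau=\infty)+P_T(\nu<\infty)\ge(1-e^{-c\mu_T})\prod_{t\ge T}\big(1-Ca_t\rho_t^2e^{-c\mu_t}\big)_+, \tag{19}$$
where $c,C$ depend only on $K$.

*Proof.* We may assume $\nu>T$. Put
$$c'=\frac1{2K^3},\qquad\vartheta_t=c'\rho_t^2,\qquad\lambda_t=\vartheta_tn_t,\qquad\psi_t=(1-e^{\lambda_tX_t})_+.$$
Let $T\le t<\tau\wedge\nu$ and $v=|X_t|/\rho_t$. Using $e^w\le1+w+w^2$ for $|w|\le1$, and $\vartheta_tK^2\le a_t/2$, we get
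$$E_te^{\vartheta_tW_{t+1}}\le1+\vartheta_ta_t\big(Kv^2-\tfrac12\big).$$
Since $\lambda_t$ is nondecreasing, $\psi_{t+1}\ge1-e^{\lambda_tX_{t+1}}$. Hence
$$E_t\psi_{t+1}\ge\psi_t-\vartheta_ta_t\big(Kv^2-\tfrac12\big)e^{-c'\mu_tv}.$$

If $Kv^2\le1/2$, the right side is at least $\psi_t$. Otherwise $\mu_t\ge1$ gives $\psi_t\ge c$ and $v^2e^{-c'\mu_tv}\le Ce^{-c\mu_t}$. In both cases,
$$E_t\psi_{t+1}\ge\psi_t\big(1-Ca_t\rho_t^2e^{-c\mu_t}\big)_+.$$
The process stopped at $\tau\wedge\nu$ satisfies this inequality for all $t\ge T$. It is at most $\mathbf 1\{\tau>t\}+\mathbf 1\{\nu<\infty\}$. Iterating and letting $t\to\infty$ gives Eq. (19). ∎

## Appendix D. The Critical Region

In this Appendix, we prove Theorem 1. The constants depend only on $r$ and $q$. After they are fixed, we choose $\delta_0\le(1-p_c)/2$ small, and then $\varepsilon_0$ small.

Since $g$ is decreasing, for $\delta\le\delta_0$ and small $h$ we have
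$$\tfrac12\delta_0^{-3/2}\log(1/h)\le n_*\le h^{-3/4}. \tag{20}$$
We also use the identities $\delta^{3/2}n_*=\log(1+x)$ and $h^{-1}n_*^{-4/3}=g(x)^{-4/3}$.

### A. Upper bound

Let $n=\alpha n_*$, where $\alpha\le1$ is chosen below. Set
$$T=\lceil n/h\rceil,\qquad\rho=\max(n^{-1/3},\sqrt\delta).$$
Then $\rho$ is small, $h\le\rho^2$, and $1\le n\rho^3\le1+\delta^{3/2}n$.

**Escape.** Let $\varsigma$ be the first $t\ge T$ at which $z_t\ge q$, or $t=\nu_T$, or $t=2T$. For $T\le t<\varsigma$, the popularity $L_t$ is of order $n$. With $u=z_t-z_c$, Lemma 2 and Eq. (7) give
$$E_tY_{t+1}\ge cu^2-C\rho^2.$$

Choose a large constant $K$, and then a large constant $K'$. Put $\lambda=K'n\rho^2$, and define an increasing function $\varphi$ by
$$\varphi'(u)=\begin{cases}e^{\lambda(u+2K\rho)},&|u|\le2K\rho,\\[2pt] \varphi'(\pm2K\rho)\,(2K\rho/u)^2,&\pm u>2K\rho.\end{cases}$$
The function $\log\varphi'$ is Lipschitz with constant $\lambda$. One step of $z_t$ has length at most $C/n\le K\rho/2$. Along a step, $\varphi'$ therefore changes by a factor of at most $e^{CK'\rho^2}\le2$.

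Let $\Delta\varphi$ be the increment of $\varphi(z_t-z_c)$. We use Taylor's formula with integral remainder in two cases.

If $|u|\le K\rho$, then $\varphi'(u)\ge1$ and $\varphi''\ge\lambda\varphi'(u)/2$ along the step. Since $E_tY_{t+1}^2\ge c$,
$$E_t\Delta\varphi\ge\frac{\varphi'(u)}{L_t}\,(cK'-C)\rho^2\ge\frac{\rho^2}{L_t}.$$

If $|u|>K\rho$, then $\varphi''\ge-8\varphi'(u)/|u|$ along the step. Also $1/(n|u|)\le\rho^2$ and $\varphi'(u)u^2\ge K^2\rho^2$. Hence
$$E_t\Delta\varphi\ge\frac{\varphi'(u)}{L_t}\,(cu^2-C\rho^2)\ge\frac{\rho^2}{L_t}.$$

The total increase of $\varphi$ over $\mathbb R$ is at most $8K\rho\,e^{4KK'n\rho^3}$. Optional stopping gives, for all $t\ge T$,
$$E_t(\varsigma-t)_+\le\ell:=Cn^{4/3}e^{C_1\delta^{3/2}n}.$$
We take $\alpha=\min(1,1/C_1)$. Then
$$T/\ell\ge cn\,g(x)^{-4/3}(1+x)^{-1}\ge cn.$$
Markov's inequality on successive blocks of length $\lceil2\ell\rceil$ gives $P(\varsigma=2T)\le Ce^{-cn}$.

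**No return.** Suppose that $z_\varsigma\ge q$. For each value of $\varsigma$, we apply Lemma 5 from that time, with
$$X_t=\tfrac12-z_t,\qquad\rho_t=q-\tfrac12,\qquad\nu=\nu_T.$$
Before $\nu_T$, the variables $W_{t+1}$ are bounded. When $1/2<z_t\le q$, Eq. (7) gives $E_tW_{t+1}\le-c$. When $z_t>q$, we have $X_t^2\ge\rho_t^2$. Thus Eq. (18) holds with $a_t$ a small constant and a sufficiently large $K$.

If $z_t$ stays above $1/2$, then $Z(t)\to z_+$ by Lemma 4. Therefore
$$P_{\rm f}\le P(\varsigma=2T)+2P(\nu_T<\infty)+C\sum_{t\ge T}e^{-cht}\le Ch^{-1}e^{-cn_*}.$$
By Eq. (20), the right side is at most $e^{-cn_*/2}$ when $\delta_0$ and $\varepsilon_0$ are small.

### B. Lower bound

Let $\beta\ge2$ be a large constant. Set $T=\lceil\beta n_*/h\rceil$, $n=hT$, and $k=\lceil C_2n\rceil$, where $C_2$ is chosen below. Until $\beta$ is fixed, the constants do not depend on it.

We define a law $Q$ by changing only the voting rule:

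- The voters $T-k+1,\dots,T$ vote for the wrong candidate.
- For $t\ge T$, voter $t+1$ uses $\Pi_j-\eta_t$ in place of $\Pi_j$. The small deterministic numbers $\eta_t\ge0$ are specified below.

Lemmas 1 and 3 and Eq. (10) hold under $Q$. For $t\ge T$ we have $m_t=f(z_t)-\eta_t+O(1/L_t)$. Expectations refer to $Q$ until the last step.

**Entering the wrong side.** Let $\nu'=\nu_{\lceil T/2\rceil}$, and note that $k\le T/4$ for small $h$. For $T-k\le t<T\wedge\nu'$, Eq. (10) with $m_t=0$ gives
$$E_tz_{t+1}\le(1-c/n)z_t+C(h+1/n)/n.$$
Thus, for large $C_2$ and small $h$,
$$E[z_T;\nu'>T]\le e^{-cC_2}+C(h+1/n)\le z_c/8.$$
It follows that $Q(z_T\le z_c/2)\ge1/2$.

Let $\mathcal E=\{z_t<z_c\text{ for all }t\ge T\}$. We show, in two cases, that the $\eta_t$ can be chosen so that
$$\sum_{t\ge T}\eta_t^2\le Cn_*,\qquad Q(\mathcal E)\ge ce^{-Cn_*}-Ce^{-c\beta n_*}. \tag{21}$$

**Case $x\ge1$.** We take
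$$\eta_t=0,\qquad X_t=z_t-z_c,\qquad\rho_t=\sqrt\delta,\qquad\nu=\nu'.$$
Here $\mu_t\ge\beta\log(1+x)\ge1$, so $1/n_t\le\delta^{3/2}$. Also $h\le\delta^2$. By Eqs. (7) and (10), for $T\le t<\tau\wedge\nu$,
$$E_tW_{t+1}\le CX_t^2-c\delta.$$
Hence Eq. (18) holds with $a_t=c\delta$. For large $\beta$,
$$\sum_{t\ge T}a_t\rho_t^2e^{-c\mu_t}\le\frac{C\delta^{1/2}}{h}(1+x)^{-c\beta}=C\delta^{-3/2}x^{4/3}(1+x)^{-c\beta}\le Cn_*.$$
For small $\delta_0$, each factor of the product in Eq. (19) exceeds $1/2$, and $z_T\le z_c/2$ implies $X_T\le-\rho_T$. Lemmas 5 and 1 give Eq. (21).

**Case $x<1$.** Now $n_*\ge h^{-3/4}\log2$. The memory term in Eq. (10) can exceed the restoring drift, which vanishes at $p_c$. We use a barrier $b_t$ that rises toward $z_c$, so that old votes were cast under a lower barrier. Set
$$\rho_t=n^{-1/3}(T/t)^{3/10},\qquad b_t=z_c-\rho_t,\qquad X_t=z_t-b_t,\qquad\eta_t=K_1\rho_t^2,$$
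where $K_1$ is a large constant. Then $n_t\rho_t^2$ is increasing and $\mu_t=(t/T)^{1/10}$. For small $h$ we have $h\le\rho_T^2$, and
$$hT/t\le\rho_t^2,\qquad h\rho_t/4\le n_t(b_{t+1}-b_t)\le h\rho_t. \tag{22}$$

Fix a small constant $\gamma>0$. Let $\nu$ be the minimum of $\nu'$ and the first $t\ge T$ with $U_t>\gamma t\rho_t$. Since $t\rho_t^2=h^{-1}n^{1/3}(t/T)^{2/5}$, Lemmas 1 and 3 give
$$Q(\nu<\infty)\le Ce^{-cn}+CTe^{-c/h}\le Ce^{-cn}.$$

Let $T\le t<\tau\wedge\nu$. By Eq. (7), for large $K_1$,
$$m_t\le f(b_t)+C/n_t-K_1\rho_t^2\le b_t.$$
Since $b_t$ increases, every voter $i$ with $T<i\le t$ has $\sigma_i\le b_t+\zeta_i$. The other $r+T$ voters have $\sigma_i\le1+\zeta_i$. We sum over the dormant voters and use $D_t\ge t/2$ to obtain
$$y_t-z_t\le|X_t|+2\gamma\rho_t+4T/t.$$

We substitute this in Eq. (10). Using $F(z_t)\le C(X_t^2+\rho_t^2)$ and Eq. (22), we find
$$E_tW_{t+1}\le CX_t^2+(C-cK_1)\rho_t^2+Ch\big(|X_t|+\gamma\rho_t\big)-h\rho_t/4.$$
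Here $c,C$ do not depend on $K_1$ or $\gamma$. We choose $K_1$ so that $C-cK_1\le-1$, and $\gamma$ so that $2C\gamma\le1/8$. Since $|X_t|\le\gamma\rho_t+X_t^2/(\gamma\rho_t)$, Eq. (18) holds with
$$a_t=\rho_t^2+h\rho_t/8.$$

Finally,
$$\sum_{t\ge T}a_t\rho_t^2e^{-c\mu_t}+\sum_{t\ge T}\eta_t^2\le CT\rho_T^4=Ch^{-1}n^{-1/3}\le Cn_*.$$
As $\rho_T$ is small, Lemma 5 gives Eq. (21) as in the first case.

**Return to the original law.** We fix $\beta$ so large that Eq. (21) gives $Q(\mathcal E)\ge e^{-Cn_*}$.

Consider the likelihood ratio of $Q$ to $P$ up to time $t$. Each forced vote multiplies its second moment under $P$ by at most $C$. Each later vote multiplies it by at most
$$1+\max_j\frac{\eta_t^2}{\Pi_j(1-\Pi_j)}\le1+C\eta_t^2.$$
The likelihood ratio is therefore a martingale whose second moment is at most $e^{Cn_*}$ for all $t$. Its limit is $dQ/dP$. The Cauchy–Schwarz inequality gives
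$$P(\mathcal E)\ge Q(\mathcal E)^2e^{-Cn_*}\ge e^{-C'n_*}.$$
Since $z_c\le z_0$, Lemma 4 gives $P_{\rm w}\ge P(\mathcal E)$. ∎

## Appendix E. The Two-Peak Phase

In this Appendix, we prove Theorem 2. Fix $p\in(p_c,1)$, a number $0<a\le2/\Delta_-$, and a small $\eta>0$, and let $h\to0$. The constants $C$ may depend on $p$, but not on $a$ or $\eta$. We call a quantity *negligible* if it is smaller than every power of $h$, and write it as $O(h^\infty)$. Set
$$M=a\log(1/h),\qquad T=\lceil h^{-1-\eta}\rceil,\qquad w=\lfloor h^{-1+2\eta}\rfloor,\qquad\nu=\nu_T.$$

### A. Time spent at popularity $M$

By Lemma 1, $P(\nu<\infty)$ is negligible. We have $d_t\le Ch^{1-\eta}$ both for $t\le2T$ and for $t<\nu$.

Let $s\le T+w$ be a stopping time. Since $r\varepsilon w\to0$, an increase $L_{s+w}-L_s>\eta M/2$ requires at least $j=\lfloor\eta M/(4r)\rfloor$ steps that select a dormant voter. By Eq. (4),
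$$P_s\big(L_{s+w}-L_s>\eta M/2\big)\le(Cwh^{1-\eta})^j\le(Ch^\eta)^j=O(h^\infty). \tag{23}$$

Let $s_0$ be the first time at which $L_t\ge M$. By Eq. (23) and Lemma 1, outside an event of negligible probability,
$$w\le s_0\le T,\qquad L_{s_0+w}\le(1+\eta)M. \tag{24}$$

### B. Reaching an equilibrium

Let $\tau_+$ be the first $t\ge s_0$ with $z_t\ge z_+$. Let $\tau_-$ be the first $t\ge s_0$ with $z_t\le z_-$. We prove
$$P(\tau_\pm=\infty)\le\exp\big(-h^{a\Delta_\mp-1+C\eta}\big)+O(h^\infty). \tag{25}$$

For $\tau_+$, set
$$\tilde\theta=\theta\,\mathbf 1_{[z_-,z_0]}+\eta,\qquad M'=(1+2\eta)M,\qquad V_t=\exp\Big(M'\int_0^{z_t}\tilde\theta\Big).$$
The function $\tilde\theta$ is Lipschitz, and $1\le V_t\le e^{M'(\Delta_-+\eta)}$.

Strict convexity of $H$ in its second argument gives $H(z,b\tilde\theta(z))>1$ for $0\le z\le z_+$ and $1\le b\le2$. By compactness and Eq. (11), there is $c_\eta>0$ such that, for small $h$,
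$$E_tV_{t+1}\ge(1+c_\eta)V_t\quad\text{if }z_t<z_+,\quad M\le L_t\le M',\quad t\le2T.$$

Let $s\le T+w$ be a stopping time with $M\le L_s\le(1+\eta)M$. Let $\varsigma$ be the first $t\ge s$ with $z_t\ge z_+$ or $L_t>M'$, and let $k=\lceil(\log h)^2\rceil$. We stop the submartingale $(1+c_\eta)^{-(t-s)}V_t$ at $\varsigma\wedge(s+k)$. This gives
$$1\le e^{M'(\Delta_-+\eta)}\big[P_s(\varsigma\le s+k)+(1+c_\eta)^{-k}\big].$$
Both $(1+c_\eta)^{-k}$ and $P_s(L_{s+k}>M')$ are negligible, the latter by Eq. (23). Hence $z_t$ reaches $[z_+,1]$ within $k$ steps with conditional probability at least $h^{a\Delta_-+C\eta}$.

We apply this to the $\lfloor w/k\rfloor\ge h^{-1+3\eta}$ consecutive blocks after $s_0$. Together with Eq. (24), it proves Eq. (25) for $\tau_+$.

For $\tau_-$, the same argument applies on $[z_-,1]$, with
$$\tilde\theta=\theta\,\mathbf 1_{[z_0,z_+]}-\eta,\qquad V_t=\exp\Big(-M'\int_{z_t}^1\tilde\theta\Big).$$

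### C. Remaining at an equilibrium

Let $\tau\ge s_0$ be a stopping time. On $\{\tau<\infty\}$ we prove
$$\begin{aligned}
P_\tau\big(\nu=\infty,\ Z(t)\not\to z_+\big)&\le h^{a\Delta_+-1-C\eta}\,\mathbf 1\{\tau<T\}+O(h^\infty)&&\text{if }z_\tau\ge z_+,\\
P_\tau\big(\nu=\infty,\ \limsup Z(t)>z_0\big)&\le h^{a\Delta_--1-C\eta}\,\mathbf 1\{\tau<T\}+O(h^\infty)&&\text{if }z_\tau\le z_-.
\end{aligned} \tag{26}$$

For the first line, choose $I=[z',z'']\subset(z_0,z_+)$ and $0<b<1$ such that
$$b\,\big(S(z')-S(z'')\big)>\Delta_+-\eta.$$
On $I$, strict convexity gives $H(z,b\theta(z))<1$. By Eq. (11), for small $h$,
$$E_t\exp\big(bL_t[S(z_{t+1})-S(z_t)]\big)\le1\quad\text{if }z_t\in I,\quad s_0\le t<\nu.$$
By Jensen's inequality, this remains true when $L_t$ is replaced by $L_s$ for any $s\le t$. Thus, from any time $s$ with $s_0\le s<\nu$, the process $\exp(bL_sS(z_t))$ is a supermartingale until $z_t$ leaves $I$ or $\nu$ occurs.

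Suppose that $Z(t)\not\to z_+$. By Lemma 4, $z_t$ falls below $z'$ after $\tau$. There is then a time $s\ge\tau$ with $z_s\in[z''-2r/M,\,z'']$ from which $z_t$ leaves $I$ through $z'$. For each $s$, optional stopping bounds the conditional probability of such an exit before $\nu$ by $e^{-L_s(\Delta_+-2\eta)}$.

Summing over $\tau\le s<\nu$ gives at most
$$Te^{-M(\Delta_+-2\eta)}\,\mathbf 1\{\tau<T\}+\sum_{s\ge T}e^{-chs}.$$
The last sum is negligible, which proves the first line of Eq. (26). The second line follows in the same way from an interval inside $(z_-,z_0)$.

### D. The exponent

First take $a<1/\Delta_-$ and $\eta$ small. By Eq. (25), $P(\tau_+=\infty)$ is negligible. Applying Eq. (26) at $\tau_+$ gives
$$P_{\rm f}\le h^{a\Delta_+-1-C\eta}+O(h^\infty).$$

Next take $a>1/\Delta_-$ and $\eta$ small. The bound in the second line of Eq. (26) then tends to zero. Since $a\Delta_+>1$, Eq. (25) gives
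$$P_{\rm w}\ge\tfrac12P(\tau_-<\infty)-P(\nu<\infty)\ge\tfrac18h^{a\Delta_+-1+C\eta}.$$

We let $\eta\to0$ and then $a\to1/\Delta_-$ in both bounds. Both probabilities equal $h^{\Delta_+/\Delta_--1+o(1)}$. Since $h=\sqrt{1+\omega}$, this is Eq. (17).

It remains to locate $t_{\rm last}$. Take $a<1/\Delta_-$ again. By Eqs. (24) and (25), $t_{\rm last}\ge w$ outside an event of negligible probability. We apply Eq. (26) at the first time $t\ge T\vee s_0$ with $z_t\ge z_+$. It shows that
$$P\big(t_{\rm last}\ge T,\ Z(t)\not\to z_+\big)=O(h^\infty).$$
Since $P_{\rm w}$ is bounded below by a power of $h$, the conditional probability of $w\le t_{\rm last}<T$, given a wrong cascade, tends to $1$. As $\eta$ is arbitrarily small, Theorem 2 follows. ∎
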